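# DIRECT PROOFS OF TWO CONVERGENCE THEOREMS FOR THE SUM OF TWO ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short self-contained proofs are given for the two theorems of Bin Dehaish, Qin, Latif and Bakodah on forward-backward methods for an inverse strongly accretive operator and an $m$-accretive operator in a real $q$-uniformly smooth Banach space. The hypotheses are the original ones: a zero exists, the errors are summable, and the parameters obey the same restrictions. The weak convergence theorem, which also assumes uniform convexity, follows from one descent estimate used twice. The strong convergence theorem follows by minimizing a weighted mean of the distances to the iterates, with no implicit approximating path.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* Accretive operator, asymptotic center, forward-backward splitting, nonexpansive mapping, zero point.

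## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $A:C\to E$ and $B:E\to2^E$ be accretive. Many variational inequalities, minimization problems and fixed point problems take the form

$$\text{find } x\in C \text{ with } 0\in Ax+Bx. \tag{1.1}$$

Forward-backward splitting for (1.1) goes back to Lions and Mercier [17] and Passty [21] in Hilbert spaces. López, Martín-Márquez, Wang and Xu [18] studied it, with relaxations and errors, in Banach spaces. Writing $J_r=(I+rB)^{-1}$, Bin Dehaish, Qin, Latif and Bakodah [3] considered the Mann-type method

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n+e_n) \tag{1.2}$$

and the viscosity method (cf. [13, 20])

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{r_n}(x_n-r_nAx_n+e_n). \tag{1.3}$$

Under the conditions recalled in Theorems 3.1 and 3.3 below, they proved that (1.2) converges weakly in uniformly convex and $q$-uniformly smooth spaces, and that (1.3) converges strongly in $q$-uniformly smooth spaces. Our purpose is to prove both theorems more simply.

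The proof for (1.2) in [3] follows the pattern of Reich [23]. It invokes Xu's inequality for uniformly convex spaces [27], Bruck's inequality for nonexpansive mappings [6], Browder's demiclosedness principle [4], and a lemma on spaces whose duals have the Kadec–Klee property [10]. We need only the definition of uniform convexity and a qualitative form of Bruck's observation, proved from it in a few lines. One descent estimate, Lemma 2.4, then shows both that weak cluster points are zeros and that there is only one of them.

For iterations of type (1.3), the established proof takes a detour. After showing asymptotic regularity, one introduces the implicit path $z_t=tf(z_t)+(1-t)Tz_t$ and proves or cites Reich's theorem [24] that it converges. One then transfers a variational inequality from $z_t$ to $x_n$ through a double limit and inserts it in a recursive inequality. This is the route of Shioji and Takahashi [25], of [1, 3], and, in Hilbert spaces, of the recent paper [9]. Reich's theorem is itself proved by minimizing an asymptotic distance to the path; see Morales [19] and the account in [16].

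We borrow that minimization and apply it to the iterates themselves, averaged with the weights that the iteration generates. A single inequality, (3.6), then shows that the whole sequence converges to the minimizer. The path, Reich's theorem and the double limit all disappear. We have not found this argument in the literature. The auxiliary lemmas are mostly known; we credit them and prove them, so that no work is left in a citation.

Section 2 contains the notation and the lemmas, and Section 3 the two theorems. Section 4 specializes them to strict pseudocontractions defined on the whole space.

## 2. Preliminaries

Let $q>1$ and let $E$ be a real $q$-uniformly smooth Banach space. Then $E$ is reflexive, and its duality mapping $j=\mathfrak J_q$, defined by

$$\langle x,j(x)\rangle=\|x\|^q,\qquad \|j(x)\|=\|x\|^{q-1},$$

is single valued, continuous, odd and positively homogeneous of degree $q-1$. To say that $E$ has the *constant* $K_q$ (see [27]) means that

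$$\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+K_q\|y\|^q,\qquad x,y\in E. \tag{2.1}$$

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ whenever $u\in Bx$, $v\in By$ and $t>0$. It is *$m$-accretive* if also $I+rB$ is onto for every $r>0$; its resolvents $J_r:E\to D(B)$ are then nonexpansive. A mapping $A:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if

$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in C.$$

A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for $u\in C$ and $0<t<1$.

In Sections 2 and 3 we assume the following.

**(H)** *$E$ is a real $q$-uniformly smooth Banach space with constant $K_q$, and $C\subset E$ is nonempty, closed and convex. The mapping $A:C\to E$ is $\alpha$-inverse strongly accretive, $B$ is $m$-accretive with $D(B)\subset C$, and $F:=(A+B)^{-1}(0)\neq\emptyset$.*

Put

$$r_*=(q\alpha/K_q)^{1/(q-1)},\qquad T_r=J_r(I-rA):C\to C,\qquad T=T_{r_*}.$$

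The equation $x=T_rx$ says that $-Ax\in Bx$, so every $T_r$ has fixed point set $F$. By (2.1),

$$\|(I-rA)x-(I-rA)y\|^q\le\|x-y\|^q-r(q\alpha-K_qr^{q-1})\|Ax-Ay\|^q. \tag{2.2}$$

Hence $T_r$ is nonexpansive for $0<r\le r_*$, and $F$ is closed.

The first lemma is a standard comparison of step sizes. The second is the usual way to remove summable errors (cf. [8]).

**Lemma 2.1.** *For $x\in C$ and $r,s>0$,*

$$\|T_rx-T_sx\|\le|1-s/r|\,\|x-T_rx\|.$$

*In particular, $\|x-Tx\|\le(r_*/r)\|x-T_rx\|$ if $r\le r_*$.*

*Proof.* Let $y=T_rx$. Then $b=(x-y)/r-Ax\in By$, so $y=J_s(y+sb)$. Now use $y+sb-(x-sAx)=(1-s/r)(y-x)$ and the nonexpansiveness of $J_s$. The second assertion follows by taking $s=r_*$. □

**Lemma 2.2.** *Let $G_n:C\to C$ be nonexpansive, and let $\{x_n\}\subset C$ satisfy $\sum\|x_{n+1}-G_nx_n\|<\infty$. Define exact orbits by $x^N_N=x_N$ and $x^N_{n+1}=G_nx^N_n$ for $n\ge N$. If each exact orbit converges weakly to a point of $F$, then so does $\{x_n\}$. If all converge strongly to the same point, then so does $\{x_n\}$.*

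*Proof.* For $n\ge N$ we have $\|x_n-x_n^N\|\le\varepsilon_N:=\sum_{i\ge N}\|x_{i+1}-G_ix_i\|$, and $\varepsilon_N\to0$. This settles the strong case. In the weak case the limits $p_N$ satisfy $\|p_N-p_{N'}\|\le\varepsilon_N+\varepsilon_{N'}$, so $p_N\to p\in F$. For $g\in E^*$ of norm one, $\limsup_n|g(x_n-p)|\le\varepsilon_N+\|p_N-p\|$, which tends to $0$ as $N\to\infty$. □

The next two lemmas serve the weak convergence theorem. If $E$ is uniformly convex, $t\in(0,1)$ and $\{d_k\}$ is bounded, then

$$\|a_k\|,\|b_k\|\le d_k\ \text{ and }\ d_k-\|ta_k+(1-t)b_k\|\to0\quad\Longrightarrow\quad a_k-b_k\to0. \tag{2.3}$$

For $t=\frac12$ this is the definition, after scaling. The general case follows because $ta_k+(1-t)b_k$ is a convex combination of the midpoint, with weight $2\min\{t,1-t\}$, and an endpoint.

**Lemma 2.3** (cf. Bruck [6])**.** *Let $E$ be uniformly convex, $S_k:C\to C$ nonexpansive, and $t\in(0,1)$. If $\{y_k\},\{y_k'\}\subset C$ are bounded and $\|y_k-y_k'\|-\|S_ky_k-S_ky_k'\|\to0$, then*

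$$S_k\big((1-t)y_k+ty_k'\big)-(1-t)S_ky_k-tS_ky_k'\to0.$$

*Proof.* Put $z_k=(1-t)y_k+ty_k'$ and

$$a_k=\frac{S_kz_k-S_ky_k}{t},\qquad b_k=\frac{S_ky_k'-S_kz_k}{1-t}.$$

Both vectors have norm at most $\|y_k-y_k'\|$, and $ta_k+(1-t)b_k=S_ky_k'-S_ky_k$. By (2.3), $t(1-t)(a_k-b_k)\to0$, which is the assertion. □

**Lemma 2.4.** *Let $w$ be a weak subsequential limit of a bounded sequence $\{x_n\}$, and let $\|y_k-w\|\to\rho>0$. There are $t\in(0,1)$ and $n_k\to\infty$ such that $z_k=(1-t)y_k+tx_{n_k}$ satisfies $\limsup_k\|z_k-w\|<\rho$.*

*Proof.* Choose $n_k\ge k$ with $\langle x_{n_k}-w,j(y_k-w)\rangle\le1/k$. By (2.1),

$$\limsup_k\|z_k-w\|^q\le(1-t)^q\rho^q+K_qt^q\sup_n\|x_n-w\|^q.$$

Since $q>1$, the right side is less than $\rho^q$ for small $t>0$. □

The remaining lemmas serve the strong convergence theorem and do not need uniform convexity. The first is a form of the lemma of Ishikawa [15] and Suzuki [26]; see [14] for another treatment of Ishikawa's result.

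**Lemma 2.5.** *Let $\{x_n\},\{v_n\}\subset E$ be bounded, and let $0<b\le\beta_n\le1-b$. If*

$$x_{n+1}-x_n=(1-\beta_n)v_n+o(1),\qquad \|v_{n+1}-\beta_nv_n\|\le(1-\beta_n)\|v_n\|+o(1),$$

*then $v_n\to0$.*

*Proof.* Let $d=\limsup\|v_n\|$. Choose $n_k\to\infty$ and functionals $g_k$ of norm at most one with $g_k(v_{n_k})\to d$. We claim that $g_k(v_{n_k-i})\to d$ for every fixed $i\ge0$. If this holds for $i$, then with $m=n_k-i-1$ the second hypothesis gives

$$\beta_m\big(d-g_k(v_m)\big)\le d-g_k(v_{m+1})+o(1)=o(1).$$

As $\beta_m\ge b$ and $g_k(v_m)\le d+o(1)$, the claim holds for $i+1$. By the first hypothesis, for every positive integer $L$,

$$2\sup_n\|x_n\|\ge\liminf_k g_k(x_{n_k}-x_{n_k-L})\ge Lbd.$$

Thus $d=0$. □

The next lemma is a form of Baillon's fixed point theorem for uniformly smooth spaces [2]. We prove it by the classical method of minimal invariant sets; see [12].

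**Lemma 2.6.** *Let $\varphi:C\to\mathbb R$ be convex and continuous, with bounded sublevel sets, and suppose that $\varphi\circ T\le\varphi$. Then $\varphi$ attains its minimum at a point of $F$.*

*Proof.* The minimizers form a nonempty, weakly compact, convex, $T$-invariant set. By Zorn's lemma it contains a minimal such set $D$. Fix $z\in D$. The fixed points $y_n\in D$ of the contractions $\frac1nz+(1-\frac1n)T$ satisfy $y_n-Ty_n\to0$. Passing to a subsequence, assume that $y_n\rightharpoonup w\in D$ and $\|y_n-w\|\to d$.

The convex continuous function $\psi(y)=\limsup_n\|y_n-y\|$ satisfies $\psi\circ T\le\psi$. By minimality, its set of minimizers on $D$ is all of $D$. Hence $\psi\equiv d$ on $D$.

Put $u_n=y_n-w$ and let $0<t<1$. Adding two instances of (2.1) gives

$$\|(1+t)u_m-u_n\|^q+\|(1-t)u_m-u_n\|^q\le2\|u_m-u_n\|^q+2K_qt^q\|u_m\|^q.$$

Let $n\to\infty$. The first term has lower limit at least $(1+t)^q\|u_m\|^q$, since $u_n\rightharpoonup0$. The next two norms have upper limit $d$, since $(1-t)y_m+tw$ and $y_m$ lie in $D$. Letting $m\to\infty$, we obtain

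$$\big((1+t)^q-1\big)d^q\le2K_qt^qd^q.$$

For small $t$ this forces $d=0$. Hence $y_n\to w$ and $Tw=w$. □

**Lemma 2.7** (Bruck [5], Reich [22])**.** *Suppose that for each $u\in C$ there is $Qu\in F$ with*

$$\langle u-Qu,j(z-Qu)\rangle\le0,\qquad z\in F. \tag{2.4}$$

*Then $Q$ is the unique sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* If $p,p'\in F$ solve (2.4) for $u,u'$, addition gives $\|p-p'\|^q\le\langle u-u',j(p-p')\rangle$. So (2.4) determines $Qu$, and $Q$ is nonexpansive. The form of (2.4) then shows that $Q$ fixes $F$ and is sunny. Any sunny nonexpansive retraction $R$ onto $F$ satisfies $\|Ru-z\|\le\|Ru-z+t(u-Ru)\|$ for $z\in F$ and $0<t<1$. Applying (2.1) and letting $t\downarrow0$ gives (2.4) for $R$, so $R=Q$. □

## 3. Main results

We begin with the weak convergence theorem, [3, Theorem 3.1].

**Theorem 3.1.** *Assume* (H), *and let $E$ be uniformly convex. Let $\alpha_n\in[0,1)$, $r_n>0$ and $e_n\in E$ satisfy*

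1. $\limsup\alpha_n<1$;
2. $0<\liminf r_n\le\limsup r_n<r_*$;
3. $\sum\|e_n\|<\infty$.

*Then, for every $x_0\in C$, the sequence* (1.2) *converges weakly to a point of $F$.*

*Proof.* Discarding finitely many terms, assume that $\sup r_n<r_*$. The mappings $G_n=\alpha_nI+(1-\alpha_n)T_{r_n}$ are nonexpansive and fix $F$, and $\|x_{n+1}-G_nx_n\|\le\|e_n\|$. By Lemma 2.2 we may assume that $x_{n+1}=G_nx_n$. Then $\|x_n-p\|$ is nonincreasing for each $p\in F$.

*Step 1: $x_n-Tx_n\to0$* (cf. [3, 7]). Fix $p\in F$ and put

$$u_n=x_n-p,\qquad u_n'=u_n-r_n(Ax_n-Ap),\qquad u_n''=T_{r_n}x_n-p.$$

Since $(u_n'-u_n'')/r_n\in BT_{r_n}x_n-Bp$, accretivity gives $\|u_n''\|\le\|u_n''+t(u_n'-u_n'')\|$ for all $t>0$. Taking $t=\frac12$ and $t=1$, and using (2.2), we get

$$\|u_n''\|\le\|\tfrac12(u_n'+u_n'')\|\le\|u_n'\|\le\|u_n\|.$$

All four terms have the same limit, because

$$(1-\alpha_n)(\|u_n\|-\|u_n''\|)\le\|u_n\|-\|u_{n+1}\|\to0.$$

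Thus $u_n'-u_n''\to0$ by (2.3), while $u_n-u_n'\to0$ by (2.2) and condition (2). Hence $x_n-T_{r_n}x_n\to0$, and Lemma 2.1 applies.

*Step 2: every weak subsequential limit $w$ lies in $F$.* As in Goebel's argument [11], consider the sets $F_k=\{y\in C:\|y-Ty\|\le1/k\}$. The numbers $\operatorname{dist}(w,F_k)$ increase to some $\rho\le\operatorname{dist}(w,F)$. Choose $y_k\in F_k$ with $\|y_k-w\|\to\rho$.

If $\rho>0$, take $z_k=(1-t)y_k+tx_{n_k}$ from Lemma 2.4. Step 1 and Lemma 2.3, with $S_k=T$, give $z_k-Tz_k\to0$. So $\{z_k\}$ eventually lies in each $F_i$, and $\liminf\|z_k-w\|\ge\rho$. This contradicts Lemma 2.4. Hence $y_k\to w$, and $Tw=w$.

*Step 3: there is only one such limit.* Suppose that $w,w'$ are two, with $\rho=\|w'-w\|>0$. Take $z_k=(1-t)w'+tx_{n_k}$ from Lemma 2.4, applied with $y_k\equiv w'$. Choose $m_k>n_k$ with $x_{m_k}\rightharpoonup w'$, and put $S_k=G_{m_k-1}\cdots G_{n_k}$. This nonexpansive mapping fixes $w$ and $w'$ and sends $x_{n_k}$ to $x_{m_k}$.

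Since $\|x_n-w'\|$ converges, Lemma 2.3 gives $S_kz_k-(1-t)w'-tx_{m_k}\to0$. Therefore $S_kz_k\rightharpoonup w'$, and

$$\rho\le\liminf_k\|S_kz_k-w\|\le\liminf_k\|z_k-w\|<\rho,$$

a contradiction. As $\{x_n\}$ is bounded and $E$ is reflexive, the theorem follows. □

The choice $\alpha_n=0$ gives the unrelaxed method.

**Corollary 3.2.** *Assume* (H), *uniform convexity of $E$, and conditions* (2) *and* (3) *of Theorem 3.1. For $x_0\in C$, the sequence $x_{n+1}=J_{r_n}(x_n-r_nAx_n+e_n)$ converges weakly to a point of $F$.*

We turn to the strong convergence theorem, [3, Theorem 3.3].

**Theorem 3.3.** *Assume* (H), *and let $f:C\to C$ be Lipschitz with constant $\kappa\in[0,1)$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $r_n>0$ and $e_n\in E$ satisfy*

1. $\alpha_n+\beta_n+\gamma_n=1$;
2. $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
3. $0<\liminf\beta_n\le\limsup\beta_n<1$;
4. $\liminf r_n>0$, $r_n\le r_*$ *and* $r_{n+1}-r_n\to0$;
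5. $\sum\|e_n\|<\infty$.

*Then there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $F$. For every $x_0\in C$, the sequence* (1.3) *converges strongly to the unique point $\bar x$ with $\bar x=Qf(\bar x)$.*

*Proof.* The mappings $G_n=\alpha_nf+\beta_nI+\gamma_nT_{r_n}$ are nonexpansive, and $\|x_{n+1}-G_nx_n\|\le\|e_n\|$. The asserted limit depends only on $f$ and $F$. So, by Lemma 2.2, we may assume that $x_{n+1}=G_nx_n$.

Put $\tau_n=(1-\kappa)\alpha_n$. For $z\in F$ and $h=(f(z)-z)/(1-\kappa)$,

$$x_{n+1}-z-\tau_nh=\alpha_n(f(x_n)-f(z))+\beta_n(x_n-z)+\gamma_n(T_{r_n}x_n-z).$$

Hence

$$\|x_{n+1}-z-\tau_nh\|\le(1-\tau_n)\|x_n-z\|. \tag{3.1}$$

By induction, $\|x_n-z\|\le\max\{\|x_0-z\|,\|h\|\}$. So $\{x_n\}$, $\{f(x_n)\}$ and $\{T_{r_n}x_n\}$ are bounded.

*Step 1: $x_n-Tx_n\to0$.* Let $v_n=T_{r_n}x_n-x_n$. Since $\alpha_n\to0$,

$$x_{n+1}-x_n=(1-\beta_n)v_n+o(1),\qquad v_{n+1}-\beta_nv_n=T_{r_{n+1}}x_{n+1}-T_{r_n}x_n+o(1).$$

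By Lemma 2.1 and condition (4),

$$\|T_{r_{n+1}}x_{n+1}-T_{r_n}x_n\|\le\|x_{n+1}-x_n\|+|1-r_{n+1}/r_n|\,\|v_n\|=(1-\beta_n)\|v_n\|+o(1).$$

Lemma 2.5 gives $v_n\to0$, and Lemma 2.1 gives the claim.

*Step 2: an averaged inequality.* For a real sequence $\xi=\{\xi_n\}$ define

$$M_0\xi=\xi_0,\qquad M_{n+1}\xi=(1-\tau_n)M_n\xi+\tau_n\xi_{n+1}.$$

Thus $M_n\xi$ is a convex combination of $\xi_0,\dots,\xi_n$. Since $\sum\tau_n=\infty$, the weight of each fixed $\xi_i$ tends to zero. Hence $M_n\xi\to\ell$ whenever $\xi_n\to\ell$.

With $z$ and $h$ as above, put

$$a_n=\|x_n-z\|^q,\qquad c_n=\langle h,j(x_n-z)\rangle.$$

Pair the vector in (3.1) with $j(x_{n+1}-z)$ and use Young's inequality:

$$a_{n+1}-\tau_nc_{n+1}\le(1-\tau_n)\|x_n-z\|\,\|x_{n+1}-z\|^{q-1}\le(1-\tau_n)\frac{a_n+(q-1)a_{n+1}}{q}.$$

This rearranges to

$$a_{n+1}+\tau_n\big((q-1)a_{n+1}-qc_{n+1}\big)\le(1-\tau_n)a_n. \tag{3.2}$$

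So $\Delta_n=a_n+(q-1)M_na-qM_nc$ satisfies $\Delta_{n+1}\le(1-\tau_n)\Delta_n$. Consequently, for every $z\in F$,

$$a_n+(q-1)M_na\le qM_nc+o(1). \tag{3.3}$$

*Step 3: convergence.* For $y\in C$ define

$$\varphi_n(y)=M_n\big(\{\|x_i-y\|^q\}_{i\ge0}\big),\qquad \varphi(y)=\limsup_n\varphi_n(y). \tag{3.4}$$

The function $\varphi$ is convex. Since $\{x_n\}$ is bounded, it is also Lipschitz on bounded sets and has bounded sublevel sets. Step 1 gives $\|x_n-Ty\|^q\le\|x_n-y\|^q+o(1)$, so $\varphi\circ T\le\varphi$. By Lemma 2.6, some $p\in F$ minimizes $\varphi$ over $C$.

Take $z=p$ in Step 2, so that $M_na=\varphi_n(p)$. For small $s>0$, the point $p+sh$ lies on the segment from $p$ to $f(p)$, hence in $C$. By (2.1),

$$\|x_n-(p+sh)\|^q\le a_n-qsc_n+K_qs^q\|h\|^q. \tag{3.5}$$

Averaging (3.5) and inserting (3.3), we obtain

$$\varphi_n(p+sh)+s\|x_n-p\|^q\le\big(1-(q-1)s\big)\varphi_n(p)+K_qs^q\|h\|^q+o(1). \tag{3.6}$$

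Drop the second term on the left and take upper limits. As $\varphi(p)\le\varphi(p+sh)$, this gives

$$(q-1)\varphi(p)\le K_qs^{q-1}\|h\|^q.$$

Letting $s\downarrow0$ shows that $\varphi(p)=0$. Now drop the first term on the left of (3.6) instead:

$$\limsup_n\|x_n-p\|^q\le K_qs^{q-1}\|h\|^q.$$

Letting $s\downarrow0$ again shows that $x_n\to p$.

*Step 4: the limit.* For any $z\in F$, let $n\to\infty$ in (3.3). Since $j$ is continuous,

$$(1-\kappa)\|p-z\|^q\le\langle f(z)-z,j(p-z)\rangle. \tag{3.7}$$

Apply what has been proved to a constant mapping $f\equiv u\in C$, with $\kappa=0$. Then (3.7) reads $\langle u-p,j(z-p)\rangle\le0$ for all $z\in F$. By Lemma 2.7, the retraction $Q$ exists, is unique, and satisfies (2.4).

For the given $f$, the contraction $Qf$ has a unique fixed point $\bar x\in F$. With $z=\bar x$, the right side of (3.7) is nonpositive by (2.4). Hence $p=\bar x$. □

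**Remark 3.4.** Steps 2 and 3 use only (3.1), the divergence of $\sum\alpha_n$, and $x_n-Tx_n\to0$. They therefore apply to any nonexpansive $T:C\to C$ with a fixed point, in a $q$-uniformly smooth space. They prove directly that the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$, with $f$ a contraction of $C$ and $\alpha_n\in(0,1)$, converges strongly whenever $\sum\alpha_n=\infty$ and $x_n-Tx_n\to0$.

## 4. Applications

As in [3], the theorems apply to fixed points of strict pseudocontractions. We take $B=0$, so the condition $D(B)\subset C$ restricts us to mappings defined on all of $E$. A mapping $S:E\to E$ is *$\alpha$-strictly pseudocontractive* if

$$\langle Sx-Sy,j(x-y)\rangle\le\|x-y\|^q-\alpha\|(I-S)x-(I-S)y\|^q,\qquad x,y\in E.$$

**Theorem 4.1.** *Let $E$ be a real $q$-uniformly smooth Banach space with constant $K_q$. Let $S:E\to E$ be $\alpha$-strictly pseudocontractive with fixed point set $F(S)\ne\emptyset$, and let $x_0\in E$.*

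(a) *If $E$ is uniformly convex and $\alpha_n,r_n$ are as in Theorem 3.1, then*

$$x_{n+1}=x_n+(1-\alpha_n)r_n(Sx_n-x_n)$$

*converges weakly to a point of $F(S)$.*

(b) *If $f:E\to E$ is a contraction and $\alpha_n,\beta_n,\gamma_n,r_n$ are as in Theorem 3.3, then*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)x_n+\gamma_nr_n(Sx_n-x_n)$$

*converges strongly to the fixed point of $Qf$, where $Q$ is the sunny nonexpansive retraction of $E$ onto $F(S)$.*

*Proof.* Hypothesis (H) holds with $C=E$, $A=I-S$, $B=0$ and $F=F(S)$. With $e_n=0$, the two recursions are (1.2) and (1.3). □
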